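# Sharp Limits on Generalization via Total Variation and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how well total variation can control the expected generalization error under a $\sigma$-subgaussian loss. First, we give a counterexample to the total-variation bound of Wang, Diaz, Santos Filho, and Calmon. We then find the correct bound when the hypothesis lies in a ball of radius $A\ge1$ in $\mathbb R^d$ and is released with standard Gaussian noise. Second, in the same model, we consider algorithms whose output laws on two independent datasets of size $n$ are within expected total variation $\delta\le1/2$ for every data distribution. Up to universal constants, their worst-case generalization error is $\sigma\delta\sqrt{d\log(1+k/d)/n}$, where $k=A^2+\log(1/\delta)/\log(e+A^{-2}\log(1/\delta))$. For fixed $A,d$ and $\delta\to0$, it equals $(1+o(1))\,\sigma\delta\sqrt{2d\log\log(1/\delta)/n}$. These lower bounds come from codes for the Gaussian channel whose codewords are signed measures.**

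## I. Introduction

A learning algorithm cannot overfit much if its output $W$ depends only weakly on its dataset $S$. Russo and Zou [2] and Xu and Raginsky [3] made this precise: with $n$ samples and a $\sigma$-subgaussian loss, the expected generalization error is at most $\sigma\sqrt{2I(S;W)/n}$. A simple way to limit the dependence is to add noise [3], [4]. If $W\in\mathbb R^d$ has norm at most $A$ and we release $Y=W+N$, with $N$ standard Gaussian, then the capacity of the Gaussian channel bounds the error by $\sigma\sqrt{C_d(A^2)/n}$, where

$$C_d(x)\triangleq d\log(1+x/d).$$

Wang *et al.* [1] proposed to replace mutual information by the T-information $\delta=\mathsf T(S;W)$, the total variation between the joint law and the product of its marginals. For non-negative $\sigma$-subgaussian losses, [1, Theorem 1] asserts that the expected generalization error is at most

$$\frac{\delta}{1-\delta}\left(\mathbb E[L_S(W)]+\frac{\sigma}{\sqrt n}\,\frac{1+4\log(1/\delta)}{\sqrt{2\log(1/\delta)}}\right),\tag{1}$$

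where $L_S$ is the empirical risk. They then apply (1) to $Y$, using a strong data-processing inequality [5] to reduce $\delta$. The second term of (1) is attractive because it decays both in $n$ and, almost linearly, in $\delta$.

We find the best bounds of this kind. We first show that (1) is false as stated, with or without noise. Without noise, no finite bound in the same quantities exists. With noise, $A\ge1$, and T-information at most $\delta\le1/2$, the worst-case error has order $\sigma\delta\sqrt{(\log(1/\delta)+C_d(A^2))/n}$.

Our main results concern the case in which the total-variation guarantee on $Y$ holds for all data distributions. This is the TV indistinguishability of Kalavasis *et al.* [6], which every replicable algorithm [7] satisfies. The factor $\sqrt{\log(1/\delta)}$ can then be improved, but it cannot be replaced by a constant. For all $n$, $d$, $A\ge1$, and $\delta\le1/2$, the worst-case error has order

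$$\frac{\sigma\delta}{\sqrt n}\sqrt{C_d(k)},\qquad k\triangleq A^2+\frac{\log(1/\delta)}{\log\left(e+A^{-2}\log(1/\delta)\right)}.\tag{2}$$

This is $\delta$ times the capacity bound of a channel whose power has been raised from $A^2$ to $k$. For fixed $A$ and $d$ we also obtain the exact constant as $\delta\to0$: the optimal factor is $\sqrt{2d\log\log(1/\delta)}$.

Several earlier works are close to ours. The proof of (1) infers that a function which is subgaussian for each fixed hypothesis remains so for a random hypothesis. Negrea *et al.* [8, Appendix C] refuted this inference in connection with [3], whose theorem nevertheless holds. Our example shows that in the case of (1) the statement itself fails. The Wasserstein bound [1, Theorem 2] is unaffected. Later total-variation bounds [9]–[11] concern bounded losses and the dependence on individual samples, and the generalization bound in [6] contains a term $\sqrt\delta$ that does not decay with $n$.

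One can also combine [3] with divergence comparisons for Gaussian mixtures [12]–[14]. The dimension-free comparison of Lee and Ma [13] gives an error of order $\sigma A\sqrt{\delta/n}$. For fixed $A$ and $d$, Jung and Gao [14] show that mixtures at total variation $\delta$ have Hellinger distance at most $\delta^{1-\Theta(1/\log\log(1/\delta))}$, and that this is sharp. Such comparisons therefore lose more than any power of $\log(1/\delta)$. Like [14], we use Hermite truncation and moment matching. We avoid the loss by applying the stability guarantee to tilted data distributions.

## II. Problem Statement and Preliminaries

Our notation is that of [1]. The dataset $S=(Z_1,\dots,Z_n)$ is drawn i.i.d. from a distribution $\mu$ on $\mathcal Z$. For a loss $\ell$, let $L_\mu(w)\triangleq\mathbb E[\ell(w,Z_1)]$ and $L_S(w)\triangleq\frac1n\sum_i\ell(w,Z_i)$, and set

$$\mathsf{gen}(\mu,P_{W|S})\triangleq\mathbb E[L_\mu(W)-L_S(W)].$$

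In the *noisy model*, $W\in\mathbb R^d$ satisfies $\|W\|\le A$ on every input. The released hypothesis is $Y=W+N$, with $N\sim\mathcal N(0,\mathbf I_d)$ independent of $(S,W)$. The loss $\ell:\mathbb R^d\times\mathcal Z\to[0,\infty)$ is measurable, and $\ell(y,Z_1)$ is $\sigma$-subgaussian under $\mu$ for every $y$. Consequently,

$$g(y,s)\triangleq\frac{\sqrt n}{\sigma}\big(L_\mu(y)-L_s(y)\big)\quad\text{satisfies}\quad\mathbb E[g(y,S)]=0,\quad\mathbb E\big[e^{\lambda g(y,S)}\big]\le e^{\lambda^2/2}\tag{3}$$

for all $y$ and $\lambda\in\mathbb R$.

Write $\mathsf{TV}(P,Q)\triangleq\sup_E|P(E)-Q(E)|$ and $\mathsf T(S;Y)\triangleq\mathsf{TV}(P_{S,Y},P_S\otimes P_Y)$. The TV indistinguishability parameter of [6] is

$$\mathsf T^*(P_{Y|S})\triangleq\sup_\nu\iint\mathsf{TV}(P_{Y|S=s},P_{Y|S=s'})\,\nu^{\otimes n}(\mathrm ds)\,\nu^{\otimes n}(\mathrm ds'),$$

where $\nu$ ranges over all distributions on $\mathcal Z$. By convexity and the triangle inequality, it lies between the supremum of the T-information over data distributions and twice that supremum.

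We study the supremum of $\sqrt n\,\mathsf{gen}(\mu,P_{Y|S})/\sigma$ over all instance spaces, distributions, losses, and algorithms in the noisy model with given $n,A,d$. We denote it by

- $G(\delta)$ under the constraint $\mathsf T(S;Y)\le\delta$;
- $G^*(\delta)$ under the constraint $\mathsf T^*(P_{Y|S})\le\delta$;
- $G^\circ(\delta)$ under the constraint $\mathsf T^*(P_{W|S})\le\delta$, which is imposed before the noise.

Data processing gives $G^\circ\le G^*\le G$. All our upper bounds also hold for $|\mathsf{gen}|$ and for losses of either sign.

Our lower bounds use standard Gaussian data and losses for which each $\ell(y,\cdot)$ is either zero or $z\mapsto\pm z_j$. This is legitimate. Let $[x]_B$ denote $x$ clipped to $[-B,B]$. Replacing $\pm z_j$ by $B\pm[z_j]_B$ gives a bounded, non-negative, 1-subgaussian loss, and its generalization error converges to the original one as $B\to\infty$.

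Throughout, $\Lambda\triangleq\log(1/\delta)$, the letter $c$ denotes positive universal constants, and $\asymp$ denotes equality up to universal constant factors. We use without comment that $C_d(x)\le x$, that $C_d(x)\ge\log2$ for $x\ge1$, and that $C_d(tx)\le tC_d(x)$ for $t\ge1$.

We write $D$ for the KL-divergence. The Donsker–Varadhan inequality states that $\mathbb E_R[V]\le D(R\|Q)+\log\mathbb E_Q[e^V]$. In particular [16, Lemma 4.18],

$$\mathbb E_Q[e^{tV}]\le e^{vt^2/2}\ \text{ for all }t\ge0\quad\Longrightarrow\quad\mathbb E_R[V]\le\sqrt{2vD(R\|Q)}.\tag{4}$$

Finally, $\phi$ and $\phi_1$ are the standard Gaussian densities on $\mathbb R^d$ and $\mathbb R$. The Hermite polynomials $H_r$ are orthogonal in $L^2(\phi_1)$, with squared norms $r!$. For $\zeta\in\mathbb C$ and integers $m\ge x>0$,

$$\frac{\phi_1(y-\zeta)}{\phi_1(y)}=\sum_{r\ge0}\frac{\zeta^r}{r!}H_r(y),\qquad\sum_{r>m}\frac{x^r}{r!}\le\Big(\frac{ex}{m}\Big)^m.\tag{5}$$

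## III. Limits on the Generalization Error

We first constrain the total variation only under the true data distribution, as in [1], and then under all data distributions.

### A. One Data Distribution

We begin with the counterexample to (1).

**Example 1.** Let $\mu$ be uniform on $\mathcal Z=\{1,\dots,2n\}$. The hypotheses are the subsets of $\mathcal Z$, and $\ell(w,z)=\mathbb I_{z\notin w}$, so that $\sigma=1/2$. With probability $1/2$ the algorithm returns the set of training points, and otherwise it returns $\mathcal Z$. Then

$$L_S(W)=0,\qquad0<\mathsf T(S;W)\le\tfrac12,\qquad\mathsf{gen}(\mu,P_{W|S})\ge\tfrac14.$$

The quantity (1) is $O(1/\sqrt n)$, so the bound fails for large $n$.

It also fails after noise is added. Label the subsets by real numbers, and let $\ell(y,\cdot)$ be the loss of the subset whose label is nearest to $y$. If the labels are far enough apart, the label nearest to $Y$ is $W$ with probability at least $1-1/n$. Then $\mathbb E[L_S(Y)]\le1/n$ and $\mathsf T(S;Y)\le1/2$, while the generalization error is at least $1/4-2/n$.

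Without noise, no other formula can take the place of (1). Let $\mu$ be uniform on $[0,1]$, take as hypotheses $[0,1]$ and its finite subsets, and multiply the loss by $B$. Each $\ell(w,Z_1)$ is almost surely constant, hence $\sigma$-subgaussian for every $\sigma>0$. Returning the training points with probability $\delta$, and $[0,1]$ otherwise, gives T-information $\delta$, empirical risk zero, and generalization error $\delta B$. Here $B$ is arbitrary.

A valid bound in the noisy model must therefore depend on $A$. The next theorem gives this dependence.

**Theorem 1.** *In the noisy model, with $\delta=\mathsf T(S;Y)>0$,*

$$|\mathsf{gen}(\mu,P_{Y|S})|\le\frac{\sigma\delta}{\sqrt n}\left(2\sqrt{2\log(1/\delta)}+\sqrt{C_d(A^2)}\right).\tag{6}$$

*For all $n,d\ge1$, $A\ge1$, and $0<\delta\le1/2$,*

$$G(\delta)\asymp\delta\sqrt{\log(1/\delta)+C_d(A^2)}.$$

*For fixed $A\ge1$ and $d$, we have $G(\delta)=(1+o(1))\,2\delta\sqrt{2\log(1/\delta)}$ as $\delta\to0$, uniformly in $n$.*

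*Proof.* Given in Appendix A. □

Thus the second term of (1) has exactly the right asymptotics for a fixed noisy channel and $\delta\to0$. In general the capacity term is needed. Once it is present, the empirical risk and the factor $1/(1-\delta)$ can be dropped.

### B. All Data Distributions

The algorithm that attains $\sqrt{\log(1/\delta)}$ in Theorem 1 overfits on a rare set of datasets. That set becomes typical when $\mu$ is tilted, so a bound on $\mathsf T^*$ excludes this algorithm. The following lemma turns the observation into an upper bound.

**Lemma 1.** *Let $f_s\in L^1(\mathbb R^d)$, $s\in\mathcal Z^n$, be jointly measurable. Let $\Delta$ be a bounded measurable pseudometric on $\mathcal Z^n$ whose mean under $\nu^{\otimes n}\otimes\nu^{\otimes n}$ is at most $2\delta$ for every $\nu$. Suppose that there are a probability density $q$ and a number $\Gamma$ with the following property: for all $s,s'$, some probability density $\pi$ satisfies*

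$$|f_s-f_{s'}|\le\Delta(s,s')\,\pi,\qquad D(\pi\|q)\le\Gamma.$$

*Then, for $S\sim\mu^{\otimes n}$ and $g$ as in (3),*

$$\left|\mathbb E\int f_S(y)\,g(y,S)\,\mathrm dy\right|\le\delta\big(\sqrt{2\Gamma}+51\big).$$

*Proof.* Given in Appendix B. □

For the lower bounds, the algorithm selects the largest of $M$ empirical means, a standard example of selection bias [2], and sends its index through the noise. Its codewords may be signed measures, because a data-independent component of the algorithm can cancel their negative parts.

Call the total mass of $|\alpha|$ the *weight* of a signed or complex measure $\alpha$. For $M\ge2$ and $K\ge1$, an *$(M,\epsilon,K)$-code* is a family of signed measures $\alpha_1,\dots,\alpha_M$ on $\{\|w\|\le A\}$, each of weight at most $K$, such that

$$\|\alpha_j*\phi-b_j\|_1\le\epsilon$$

for some probability densities $b_j$ supported on pairwise disjoint sets $D_j$. Let $e_M$ be the expected maximum of $M$ independent standard Gaussian variables. Recall that $e_M\asymp\sqrt{\log M}$ and $e_M/\sqrt{2\log M}\to1$.

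**Lemma 2.** *If there is an $(M,\epsilon,K)$-code with $\epsilon\le1/20$ and $MK\le1/\delta$, then for every $n$,*

$$G^*(\delta)\ge(1-10\epsilon)\,\delta\,e_M.$$

*If the codewords are probability measures, the same lower bound holds for $G^\circ(\delta)$ and every $\delta\le1$, without the condition on $MK$.*

*Proof.* Given in Appendix C. □

Signed codewords can imitate inputs far outside the ball, and even complex inputs. The mechanism is polynomial extrapolation, which also underlies the construction of superoscillations and supershifts [15]. We need the following quantitative form.

**Lemma 3.** *Let $a>0$ and $R\ge\max\{a,1\}$. For $\zeta\in\mathbb C$ with $|\zeta|\le R$, there are complex measures $\kappa_\zeta$ on a common finite subset of $[0,a]$, continuous in $\zeta$ and real for real $\zeta$, that have weight at most $(11R/a)^{1000R^2}$ and satisfy*

$$\|\kappa_\zeta*\phi_1-\phi_1(\cdot-\zeta)\|_1\le e^{-10R^2}.$$

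*Proof.* Given in Appendix D. □

Together, the three lemmas determine the worst-case error uniformly in the parameters.

**Theorem 2.** *For all $n,d\ge1$, $A\ge1$, and $0<\delta\le1/2$, with $k$ as in (2),*

$$G^*(\delta)\asymp\delta\sqrt{C_d(k)}\qquad\text{and}\qquad G^\circ(\delta)\asymp\delta\sqrt{C_d(A^2)}.$$

*Proof.* Given in Appendix E. □

For fixed $A$ and small $\delta$, the best dimension-free factor multiplying $\sigma\delta/\sqrt n$ under a bound on $\mathsf T^*(P_{Y|S})$ is therefore of order $\sqrt{\log(1/\delta)/\log\log(1/\delta)}$. In fixed dimension the improvement over Theorem 1 is much larger, and we can identify the constant.

**Theorem 3.** *Fix $A\ge1$ and $d\ge1$. As $\delta\to0$, uniformly in $n$,*

$$G^*(\delta)=(1+o(1))\,\delta\sqrt{2d\log\log(1/\delta)}.$$

*The lower bound is attained with bounded non-negative losses, $\sigma=1$, and $\mathbb E[L_S(Y)]\to0$, by algorithms that satisfy $\mathsf{TV}(P_{Y|S=s},P_{Y|S=s'})\le\delta$ for every pair of datasets.*

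*Proof.* Given in Appendix F. □

The last statement shows that, for fixed $n$, an empirical-risk term like the one in (1) would not lower the constant. Imitating distant real inputs yields only about $\Lambda^{d/2}$ codewords. Complex inputs also let the code imitate a channel with less noise, and this yields the $\Lambda^{d-o(1)}$ codewords needed to match the upper bound.

These results also expose a cost of the data-processing step in [1]. Fix $A$ and $d$, and suppose that $\mathsf T^*(P_{W|S})\le\delta$. Strong data processing gives $\mathsf T^*(P_{Y|S})\le\eta\delta$, where $\eta=\Pr(|N_1|\le A)$. By Theorem 3, the best conclusion from that fact alone has order $\sigma\delta\sqrt{\log\log(1/\delta)/n}$. By Theorem 2, the error is actually $O(\sigma\delta/\sqrt n)$.

## IV. Conclusions

The total-variation bound of [1] fails as stated. For bounded hypotheses released with Gaussian noise, we found its optimal replacements up to universal constants, under three forms of the total-variation constraint. For a fixed channel and $\delta\to0$, the factor multiplying $\sigma\delta/\sqrt n$ is $2\sqrt{2\log(1/\delta)}$ under one data distribution and $\sqrt{2d\log\log(1/\delta)}$ under all of them. It is bounded if the latter constraint already holds before the noise. These are worst-case statements over subgaussian losses. We have not determined the exact constant in Theorem 2 when $d$ grows with $1/\delta$.

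## Appendix A: Proof of Theorem 1

*Upper bound.* Let $P=P_{S,Y}$ and $Q=P_S\otimes P_Y$. The Jordan decomposition gives $P-Q=\delta(R_+-R_-)$, with probability measures $R_+\le P/\delta$ and $R_-\le Q/\delta$. By (3), $g$ is centered and 1-subgaussian under $P_S\otimes q$ for every distribution $q$. Since $D(R_-\|Q)\le\Lambda$, (4) gives

$$|\mathbb E_P[g]|\le\delta\left(\sqrt{2\Lambda}+\sqrt{2D(R_+\|P_S\otimes q)}\right).\tag{7}$$

Put $a=A^2/d$, $C=C_d(A^2)$, and $q=\mathcal N(0,(1+a)\mathbf I_d)$. Because $\|W\|^2\le ad$,

$$\log\frac{\phi(N)}{q(W+N)}\le\frac C2+V,\qquad V\triangleq\frac{2\langle W,N\rangle+a(d-\|N\|^2)}{2(1+a)}.\tag{8}$$

For $t\ge0$ and $u=t/(1+a)$, a Gaussian integral gives

$$\log\mathbb E[e^{tV}\mid W]=\frac d2\big(ua-\log(1+ua)\big)+\frac{u^2\|W\|^2}{2(1+ua)}\le\frac{t^2d}{2}\cdot\frac{a+a^2/2}{(1+a)^2}\le\frac{t^2C}{2},$$

where the last step uses $a/(1+a)\le\log(1+a)$.

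Let $\widetilde R$ be the law with density $\frac{\mathrm dR_+}{\mathrm dP}(s,y)$ relative to $P_{S,W,Y}$. Then $D(\widetilde R\|P_{S,W,Y})\le\Lambda$, so $\mathbb E_{\widetilde R}[V]\le\sqrt{2C\Lambda}$ by (4). By data processing and (8),

$$2D(R_+\|P_S\otimes q)\le2D(\widetilde R\|P_{S,W}\otimes q)\le2\Lambda+C+2\sqrt{2C\Lambda}=\big(\sqrt{2\Lambda}+\sqrt C\big)^2.$$

Substitution in (7) proves (6). The right-hand side of (6) increases on $(0,1/2]$, which gives the upper bounds on $G$.

*Lower bound.* Let $\mu=\mathcal N(0,1)$, $X=n^{-1/2}\sum_iZ_i$, and $\ell(y,z)=-\operatorname{sign}(y_1)z$. Put $\eta=\Pr(|N_1|\le A)\in[2/3,1]$. For $\delta\le1/3$, choose $t$ so that $\Pr(|X|>t)=2\delta/\eta$. Set $W_1=A\operatorname{sign}(X)$ if $|X|>t$, and otherwise let $W_1$ be uniform on $\{\pm A\}$. The remaining coordinates of $W$ are zero.

Then $\mathsf T(S;Y)=\Pr(|X|>t)\,\eta/2=\delta$, and

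$$\sqrt n\,\mathsf{gen}(\mu,P_{Y|S})=\eta\,\mathbb E\big[|X|\,\mathbb I_{|X|>t}\big]\ge2\delta\max\{t,\sqrt{2/\pi}\}.$$

As $\delta\to0$, we have $t/\sqrt{2\Lambda}\to1$ uniformly in $A\ge1$. This proves the asymptotic lower bound. Together with the monotonicity of $G$, it also gives $G(\delta)\ge c\delta\sqrt\Lambda$ for all $\delta\le1/2$. The remaining inequality $G\ge G^\circ\ge c\delta\sqrt{C_d(A^2)}$ is proved in Appendix E.

## Appendix B: Proof of Lemma 1

*Nearby distributions.* Let $\bar\Delta(\nu,\nu')$ be the mean of $\Delta$ under $\nu^{\otimes n}\otimes\nu'^{\otimes n}$. It satisfies the triangle inequality. We claim that, for $\lambda\ge1$ and $\nu\ll\mu$,

$$D(\mu\|\nu)\le\frac{\lambda^2}{2n}\quad\Longrightarrow\quad\bar\Delta(\mu,\nu)\le24\lambda\delta.\tag{9}$$

As in the coin lower bound of [7], we move between the distributions in steps that $n$ samples cannot reliably detect.

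Let $\theta$ be the angle between the unit vectors $1$ and $\sqrt{\mathrm d\nu/\mathrm d\mu}$ in $L^2(\mu)$. Jensen's inequality gives $\cos\theta\ge e^{-\lambda^2/(4n)}$. Since $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$, we obtain $\theta\le\lambda/\sqrt{2n}$. Divide the arc between the two vectors into $\lceil\lambda\rceil$ equal parts. The division points are non-negative unit vectors, so their squares are the densities of distributions $\nu_0=\mu,\nu_1,\dots,\nu_{\lceil\lambda\rceil}=\nu$.

The Hellinger affinity of $\nu_i^{\otimes n}$ and $\nu_{i+1}^{\otimes n}$ is at least $(1-\frac1{4n})^n\ge3/4$. Their total variation is therefore at most $\sqrt{1-9/16}<2/3$, and their normalized minimum $\omega$ is at most three times either measure. Applying the triangle inequality through a dataset drawn from $\omega$,

$$\bar\Delta(\nu_i,\nu_{i+1})\le3\bar\Delta(\nu_i,\nu_i)+3\bar\Delta(\nu_{i+1},\nu_{i+1})\le12\delta.$$

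Summing over the $\lceil\lambda\rceil\le2\lambda$ steps proves (9).

*Symmetrization.* Let $S,S'\sim\mu^{\otimes n}$ be independent, and write $g=g(y,S)$ and $g'=g(y,S')$. The integrals below converge absolutely: for a fixed $s_0$ we have $|f_s|\le|f_{s_0}|+\pi\sup\Delta$, and the Donsker–Varadhan inequality applies to $\pi$. Since $g$ is centered for each $y$,

$$\mathbb E\int f_S\,g=\frac12\,\mathbb E\int(f_S-f_{S'})(g-g').$$

We bound $|g-g'|$ by $\min\{|g|,|g'|\}+\max\{|g|,|g'|\}$. Let $\bar f=\mathbb E[f_S]$. By independence and $\mathbb E|g|\le1$, the minimum contributes at most

$$\frac12\,\mathbb E\int\big(|f_S-\bar f|\,|g'|+|f_{S'}-\bar f|\,|g|\big)\le\mathbb E\|f_S-\bar f\|_1\le2\delta.\tag{10}$$

*Tilting.* For $\lambda\ge1$, $y\in\mathbb R^d$, and $\xi=\pm1$, define

$$\frac{\mathrm d\nu_{y,\xi}}{\mathrm d\mu}(z)=\exp\left(\frac{\xi\lambda\,(L_\mu(y)-\ell(y,z))}{\sigma\sqrt n}-\psi_{y,\xi}\right),$$

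where $\psi_{y,\xi}$ normalizes the density. By subgaussianity, $D(\mu\|\nu_{y,\xi})=\psi_{y,\xi}\le\lambda^2/(2n)$. Hence the density $r_{y,\xi}$ of $\nu_{y,\xi}^{\otimes n}$ relative to $\mu^{\otimes n}$ satisfies $e^{\xi\lambda g(y,s)}\le e^{\lambda^2/2}r_{y,\xi}(s)$. The Donsker–Varadhan inequality and $\log x\le x$ now give

$$\int|f_S-f_{S'}|\max\{|g|,|g'|\}\le\Delta(S,S')\left(\frac\Gamma\lambda+\frac\lambda2+\frac1\lambda\sum_{\xi=\pm1}\int\big(r_{y,\xi}(S)+r_{y,\xi}(S')\big)q(y)\,\mathrm dy\right).$$

By (9), $\mathbb E[\Delta(S,S')r_{y,\xi}(S)]=\bar\Delta(\mu,\nu_{y,\xi})\le24\lambda\delta$, and likewise for $S'$. Including the factor $1/2$, the maximum therefore contributes at most $\delta(\Gamma/\lambda+\lambda/2+48)$. Take $\lambda=\max\{1,\sqrt{2\Gamma}\}$ and add (10).

## Appendix C: Proof of Lemma 2

The total mass of $\alpha_j$ is within $\epsilon$ of one. Add a signed point mass at the origin to make it exactly one. After this change, $\|\alpha_j*\phi-b_j\|_1\le2\epsilon$, and the negative part $\alpha_j^-$ has mass at most $K/2$.

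Let $\theta=\delta/(1+2\epsilon)$. Since $\theta(1+MK/2)\le\delta MK\le1$, we can add a non-negative point mass at the origin to $\theta\sum_j\alpha_j^-$ and obtain a measure $\beta$ of mass $1-\theta$. Every $\beta+\theta\alpha_j$ is then a probability measure on the ball.

Take $\mu=\mathcal N(0,\mathbf I_M)$ and $X=n^{-1/2}\sum_iZ_i$. Let $J$ be the first index that maximizes $X_j$. The algorithm draws

$$W\sim\beta+\theta\alpha_J.$$

For any two datasets, the laws of $Y$ are within total variation $\theta\max_j\|\alpha_j*\phi\|_1\le\delta$. If the codewords are probability measures, the negative parts vanish, so no condition on $MK$ is needed, and the laws of $W$ are also within $\delta$.

Let $\ell(y,z)=-z_j$ for $y\in D_j$, and let $\ell(y,z)=0$ outside these sets. Then $\sigma=1$ and $g(y,S)=\sum_jX_j\mathbb I_{D_j}(y)$. The measure $\beta$ does not depend on the data, so it contributes nothing to the generalization error. Hence

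$$\sqrt n\,\mathsf{gen}(\mu,P_{Y|S})=\theta\,\mathbb E\int(\alpha_J*\phi)(y)\,g(y,S)\,\mathrm dy\ge\theta\Big(e_M-2\epsilon\,\mathbb E\max_j|X_j|\Big).\tag{11}$$

We have $\max_j|X_j|\le|X_1|+\max_jX_j-\min_jX_j$ and $\mathbb E|X_1|=\sqrt2\,e_2$. Thus $\mathbb E\max_j|X_j|\le4e_M$, and the lemma follows from $(1-8\epsilon)/(1+2\epsilon)\ge1-10\epsilon$.

## Appendix D: Proof of Lemma 3

Let $m=\lceil900R^2\rceil$ and $t_j=ja/m$ for $0\le j\le m$. Let $\kappa_\zeta$ put at $t_j$ the mass

$$c_j(\zeta)=\prod_{l\ne j}\frac{\zeta-t_l}{t_j-t_l}.$$

Since $|\zeta-t_l|\le2R$ and $m!\ge(m/e)^m$,

$$\sum_j|c_j(\zeta)|\le\Big(\frac{2Rm}{a}\Big)^m\sum_j\frac1{j!\,(m-j)!}\le\Big(\frac{4eR}{a}\Big)^m\le\Big(\frac{11R}{a}\Big)^{1000R^2}.$$

Put $\varepsilon_r=\sum_jc_j(\zeta)t_j^r-\zeta^r$. Lagrange interpolation gives $\varepsilon_r=0$ for $r\le m$. For $r>m$,

$$|\varepsilon_r|\le(4eR/a)^ma^r+R^r\le2(4eR)^r.$$

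By the Cauchy–Schwarz inequality, (5), and $16e^4<900$,

$$\|\kappa_\zeta*\phi_1-\phi_1(\cdot-\zeta)\|_1\le\Big(\sum_{r>m}\frac{|\varepsilon_r|^2}{r!}\Big)^{1/2}\le2\Big(\frac{16e^3R^2}{m}\Big)^{m/2}\le2e^{-m/2}\le e^{-10R^2}.$$

## Appendix E: Proof of Theorem 2

We first record that

$$\frac\Lambda2\le k\log\frac{ek}{A^2}\le2A^2+3\Lambda.\tag{12}$$

To see this, put $x=\Lambda/A^2$, so that $k/A^2=1+x/\log(e+x)$. Then $ek/A^2\ge(e+x)/\log(e+x)\ge\sqrt{e+x}$, which gives the first inequality. Also $\log(ek/A^2)\le2\log(e+x)$ and $\log(e+x)\le1+x/e$, which give the second.

Below, $p_s$ is the density of $Y$ given $S=s$.

*Upper bound on $G^\circ$.* Apply Lemma 1 with $f_s=p_s$ and $\Delta(s,s')=2\mathsf{TV}(P_{W|S=s},P_{W|S=s'})$. For $\pi$, take the normalization of $|P_{W|S=s}-P_{W|S=s'}|*\phi$, or $q$ if this function vanishes. With $q$ as in Appendix A, taking expectations in (8) gives $D(\phi(\cdot-w)\|q)\le C_d(A^2)/2$ for $\|w\|\le A$. By convexity the same bound holds for $D(\pi\|q)$. Therefore

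$$G^\circ(\delta)\le\delta\big(\sqrt{C_d(A^2)}+51\big).$$

*Upper bound on $G^*$.* Let $m=\lceil8k\rceil\le9k$. For $\|w\|\le A$, expand $\phi(y-w)/\phi(y)$ by (5) in the direction of $w$, and truncate at degree $m$. Since $8>e^2$, (12) shows that the remainder has $L^2(\phi)$ norm at most

$$\Big(\frac{eA^2}{m}\Big)^{m/2}\le\exp\Big(-4k\log\frac{ek}{A^2}\Big)\le\delta^2.$$

Averaging over $P_{W|S=s}$ gives a function $f_s$ with $\|(p_s-f_s)/\phi\|_{L^2(\phi)}\le\delta^2$, which belongs to the space

$$\mathcal F\triangleq\{h\phi:\ h\text{ is a polynomial on }\mathbb R^d\text{ of degree at most }m\}.$$

The Cauchy–Schwarz inequality and $\mathbb E[g(y,S)^2]\le1$ imply

$$\|p_s-f_s\|_1\le\delta^2,\qquad\mathbb E\int|p_S-f_S|\,|g(y,S)|\,\mathrm dy\le\delta^2.\tag{13}$$

We claim that there is a density $q$ such that every $f\in\mathcal F$ with $\|f\|_1=1$ satisfies

$$D\big(|f|\,\big\|\,q\big)\le\Gamma\triangleq\min\left\{m\log9,\ \log\binom{m+d}{d}\right\}.\tag{14}$$

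For the first bound, take $q=\phi$ and write $f=h\phi$. Gaussian hypercontractivity [17, Chapter 5] states that $\mathbb E[h(N)^4]\le9^m\,\mathbb E[h(N)^2]^2$ for polynomials of degree at most $m$. Hölder's inequality and $\mathbb E|h(N)|=1$ give $\mathbb E[h(N)^2]\le\mathbb E[h(N)^4]^{1/3}$. Thus $\mathbb E[h(N)^2]\le9^m$, and Jensen's inequality yields $D(|f|\,\|\,\phi)\le\log\mathbb E[h(N)^2]\le m\log9$.

For the second bound we use Auerbach's lemma [18, Section 1.c]: every finite-dimensional normed space has a basis of unit vectors in which all unit vectors have coordinates in $[-1,1]$. Let $v_1,\dots,v_T$ be such a basis of $(\mathcal F,\|\cdot\|_1)$, where $T=\binom{m+d}{d}$. With $q=\frac1T\sum_i|v_i|$ we have $|f|\le Tq$, which proves (14).

Apply Lemma 1 with $\Delta(s,s')=\|f_s-f_{s'}\|_1$. By (13), the mean of $\Delta$ is at most $2(\delta+\delta^2)$ under every data distribution. We obtain

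$$G^*(\delta)\le(\delta+\delta^2)\big(\sqrt{2\Gamma}+51\big)+\delta^2.\tag{15}$$

If $m\le d$, then $C_d(m)\ge m\log2$. If $m>d$, then $C_d(m)\ge d\log2$ and $\log\binom{m+d}{d}\le d+C_d(m)$. In both cases $\Gamma\le4C_d(m)\le36C_d(k)$, which proves the upper bound.

*An ordinary code.* Let $R\ge40$. We claim that there are $M\ge2$ points $u_j\in\mathbb R^d$ with $\|u_j\|\le R$, and densities $b_j$ supported on disjoint sets, such that

$$\|\phi(\cdot-u_j)-b_j\|_1\le\frac1{50},\qquad c\,C_d(R^2)\le\log M\le R^2.\tag{16}$$

Let $d'=\min\{d,\lfloor R^2/1600\rfloor\}$ and $\rho=20\sqrt{d'}\le R/2$. Let $\Pi$ be the projection onto the first $d'$ coordinates. By a volume comparison, the ball of radius $R$ in that subspace contains $M=\lceil(R/\rho)^{d'}\rceil$ points $u_j$ at mutual distances at least $\rho$.

The sets $D_j=\{y:\|\Pi y-u_j\|<\rho/2\}$ are disjoint, and Markov's inequality gives $\Pr(u_j+N\notin D_j)\le4d'/\rho^2=1/100$. Taking $b_j$ to be $\phi(\cdot-u_j)$ conditioned on $D_j$ gives the first part of (16).

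Since $R^2/d'\ge1600$, we have $\log M\ge\frac{d'}2\log\frac{R^2}{400d'}\asymp C_{d'}(R^2)$. If $d'<d$, then $d'\asymp R^2$ and hence $C_{d'}(R^2)\asymp R^2\ge C_d(R^2)$. Finally, $\log M\le\log2+R^2/800\le R^2$. This proves (16).

*Lower bound on $G^\circ$.* If $A\ge40$, use (16) with $R=A$ and apply Lemma 2 to the point masses at the $u_j$.

If $1\le A<40$, use the data and loss of Appendix A. With probability $\delta$ output $(A\operatorname{sign}(X),0,\dots,0)$, and otherwise output $0$. Then $\sqrt n\,\mathsf{gen}=\delta\eta\sqrt{2/\pi}\ge\delta/2$, while $C_d(A^2)\le1600$. In both cases,

$$G^\circ(\delta)\ge c\,\delta\sqrt{C_d(A^2)}.\tag{17}$$

*Lower bound on $G^*$.* Put $R=\sqrt k/50$. If $R<40A$, then $k\asymp A^2$ and (17) suffices. Otherwise $\Lambda\ge k-A^2\ge A^2$, so (12) gives $k\log(ek/A^2)\le5\Lambda$.

Take the points $u_j$ from (16). For each $j$, apply Lemma 3 with $a=A$ and $\zeta=\|u_j\|$ along a ray from the origin through $u_j$. The Gaussian density factors along this direction and its orthogonal complement. We thus obtain a signed measure $\alpha_j$ on the ball of radius $A$ with $\|\alpha_j*\phi-\phi(\cdot-u_j)\|_1\le e^{-10R^2}$.

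These measures form an $(M,1/20,K)$-code with $K=(11R/A)^{1000R^2}$. Since $11R\le\sqrt k$,

$$\log(MK)\le R^2+500R^2\log\frac{k}{A^2}\le\frac k5\log\frac{ek}{A^2}\le\Lambda.$$

Lemma 2 and (16) now give $G^*(\delta)\ge c\,\delta\sqrt{C_d(R^2)}\ge(c/50)\,\delta\sqrt{C_d(k)}$.

## Appendix F: Proof of Theorem 3

In this appendix the asymptotic notation may depend on $A$ and $d$, but not on $n$.

*Upper bound.* We have $m\le9(A^2+\Lambda)$, so (14) gives $\Gamma\le d\log(m+1)\le d\log\Lambda+O(1)$. By (15),

$$G^*(\delta)\le(1+o(1))\,\delta\sqrt{2d\log\Lambda}.$$

*Lower bound.* Put

$$a=\frac A{\sqrt d},\qquad R=\frac{\sqrt\Lambda}{\log\Lambda},\qquad r=\frac R{\log R},$$

and let $\delta$ be small enough that $R\ge\max\{a,1\}$ and $r>1$. For real $u$ and $\xi$,

$$e^{-\xi^2/2}\,\phi_1(y-u-\mathrm i\xi)=\phi_1(y-u)\,e^{\mathrm i\xi(y-u)}.$$

As a function of $y$, either side has $L^1$ norm one. Averaging over $\xi\sim\mathcal N(0,r^2-1)$ gives

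$$r\,\mathbb E\big[e^{-\xi^2/2}\phi_1(y-u-\mathrm i\xi)\big]=r\,\phi_1\big(r(y-u)\big),\tag{18}$$

which is the density of the narrow Gaussian $\mathcal N(u,r^{-2})$.

For $u\in[R/4,R/2]$, use the measures of Lemma 3 to define a signed measure on $[0,a]$ by

$$\alpha_u=r\operatorname{Re}\mathbb E\big[e^{-\xi^2/2}\,\mathbb I_{|\xi|\le R/2}\;\kappa_{u+\mathrm i\xi}\big].$$

Its weight is at most $K_1=r(11R/a)^{1000R^2}$. The $L^1$ distance between $\alpha_u*\phi_1$ and the density (18) is at most

$$r\big(e^{-10R^2}+\Pr(|\xi|>R/2)\big)\le r\big(e^{-10R^2}+2e^{-(\log R)^2/8}\big)=o(1),$$

uniformly in $u$.

The interval $[R/4,R/2]$ contains $M_1=\lfloor R^2/(4\log^2R)\rfloor$ disjoint open intervals of length $(\log R)/r$. If $u$ is the center of one of them, then $\mathcal N(u,r^{-2})$ gives that interval mass $1-o(1)$. Hence the corresponding $M_1$ functions $\alpha_u*\phi_1$ are within some $\epsilon_1=o(1)$ of densities supported on these disjoint intervals.

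Take all $d$-fold products of these $M_1$ measures. They are supported on $[0,a]^d$, which lies in the ball of radius $A$. They form an $(M,\epsilon,K)$-code with $M=M_1^d$, $K=K_1^d$, and $\epsilon=(1+\epsilon_1)^d-1=o(1)$. Moreover,

$$\log M=(1+o(1))\,d\log\Lambda,\qquad\log(MK)=O(R^2\log R)=O(\Lambda/\log\Lambda).$$

Thus $MK\le1/\delta$ for small $\delta$, and Lemma 2 gives

$$G^*(\delta)\ge(1-o(1))\,\delta\sqrt{2d\log\Lambda}.$$

*Properties of the construction.* The bound on the total variation for every pair of datasets was shown in Appendix C. To control the empirical risk, take $B=\log M$ and use the loss $B-[z_j]_B$ on $D_j$ and zero elsewhere. In $g$, this replaces $X_j$ by $\widetilde X_j=n^{-1/2}\sum_i[Z_{i,j}]_B$.

Since $\mathbb E[(X_j-\widetilde X_j)^2]=\mathbb E[(|N_1|-B)_+^2]\le e^{-B^2/2}$, the value of $\sqrt n\,\mathsf{gen}$ in (11) changes by at most

$$\delta\,\mathbb E\max_j|X_j-\widetilde X_j|\le\delta\sqrt M\,e^{-B^2/4}=o(\delta).$$

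Every $D_j$ lies in $[R/4,R/2]^d$, and $B=O(\log R)$. Therefore

$$\mathbb E[L_S(Y)]\le2B\Pr(N_1\ge R/4-A)\to0,$$

which completes the proof.
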